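# The Least Favorable Survey Variable for the High-Dimensional Generalized Regression Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey is weighted once, and the same weights then serve for every variable it measures. When the number of covariates is proportional to the sample size, the leave-one-out variance estimator of the generalized regression (GREG) estimator is known to be correct on average under a linear model. We ask how wrong it can be for the worst variable. We work under Bernoulli or simple random sampling, with independent covariates or an affine transformation of them, and with no model for the survey variable. Simultaneously for all variables, the design mean squared error is the expected leave-one-out variance plus a term of rank one. We find the exact worst-case size of this term. It depends on the covariate distribution only through its skewness and kurtosis. For Gaussian covariates, the mean squared error is asymptotically at most $3/2$ times the reported variance. If no residual dominates, a nominal 95% interval has limiting coverage at least 89.1%. Both bounds are attained, and one additional calibration variable restores nominal coverage.

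## 1. Introduction

The GREG estimator is used in official statistics partly because its validity does not rest on its working model (Särndal et al., 1992). This matters because one set of weights is applied to many variables, and a linear model cannot be trusted for all of them. The classical guarantee, however, concerns a fixed number of covariates.

When the number of covariates $p$ is proportional to the sample size $n$, the Taylor and jackknife variance estimators are biased (Eustache et al., 2025). Bouhadra and Dagdoug (2026) showed that the leave-one-out (LOO) variance estimator, which goes back to Opsomer and Miller (2005), is asymptotically unbiased in this regime. They assume Bernoulli sampling, Gaussian covariates and a homoscedastic linear model, and their proof rests on the limit of the average g-weight $\overline G_N$.

The design mean squared error is a quadratic form in the survey variable. Averaging over homoscedastic errors computes its trace, and this is what $\overline G_N$ measures. A trace cannot detect a few bad directions. We therefore ask for the whole spectrum. *For which survey variable is the LOO variance estimator most misleading, and by how much?*

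The closest work concerns regression adjustment in randomized experiments.

- Lei and Ding (2021) identified the leading bias of least squares as a covariance between residuals and leverages, and bounded it by the spread of the leverages. With balanced leverages, their normal approximation for the corrected estimator holds for $p=o(n^{2/3})$, up to logarithms.
- Chiang et al. (2023) reached $p=o(n^{3/4})$, and Song (2025) reached every exponent below one by higher-order corrections. Residuals aligned with the leverages serve as adversarial examples in the simulations of this literature.
- Lu et al. (2023) allow $p\asymp n$ and general covariates. They replace the sample Gram matrix by the population one, so their estimator is not the GREG estimator.

In survey sampling, the cross-fitting theory of An et al. (2026) requires the fitted predictor to converge, which fails when $p\asymp n$. To our knowledge, the worst case of the GREG estimator has not been determined in this regime.

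**Contributions.** First, we show that the unweighted sum of the LOO residuals is almost unchanged when the population is thinned to a sample. This gives the design bias in closed form, uniformly over all survey variables. It also shows that the spectrum is flat apart from at most one eigenvalue. Second, we compute that eigenvalue, which gives the exact worst-case mean squared error and coverage. Third, we show that calibrating on one more variable removes the loss of coverage. As a by-product, we prove the negligibility of the design bias under the model, left open in Remark 1 of Bouhadra and Dagdoug (2026).

**Outline.** Section 2 fixes the notation and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Basic setup

### 2.1 Model-assisted estimation

Let $U=\{1,\dots,N\}$, let $y\in\mathbb R^N$ be a survey variable, and let $\mu=N^{-1}\sum_{i\in U}y_i$. Each vector $x_i$ consists of an intercept and $p\ge1$ covariates, and has length $q=p+1$. The sample $S$ is drawn either by simple random sampling without replacement (SRSWOR) of size $n$, or by Bernoulli sampling with expected size $n$. Put $\pi=n/N$ and $\kappa=p/n$.

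With $A_S=\sum_{i\in S}x_ix_i^\top$ and $t_x=\sum_{i\in U}x_i$, the GREG estimator is
$$\widehat\mu_{greg}=\frac1N\sum_{i\in S}w_iy_i,\qquad w_i=t_x^\top A_S^{-1}x_i .$$
The g-weights are $\pi w_i$, and their population average is $\overline G_N=\pi N^{-1}t_x^\top A_S^{-1}t_x$.

#### A design-based framework

The covariates and $y$ are fixed. In particular, $y$ may be any function of the whole covariate matrix.

Since $A_S$ can be singular, moments require a convention. We call a sample *degenerate* if $A_S$ is singular, if a leverage exceeds $1-1/N$, or if some $|w_i|$ exceeds $N$. Degenerate samples are redrawn, and $\mathbb P_p$, $\mathbb E_p$, $\mathbb V_p$ refer to the resulting design. Under our assumptions, the probability of a redraw is smaller than every power of $1/N$.

### 2.2 The leave-one-out variance estimator

For a set $S\subseteq U$, let $H=(x_i^\top A_S^{-1}x_j)_{i,j\in S}$ be the hat matrix and let $M=I-H$. Define
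$$h_i=H_{ii},\qquad u_i=\frac1{1-h_i},\qquad z=Mu .$$
The residuals are $e=My_S$ and the LOO residuals are $\tilde e_i=u_ie_i$. We write
$$F=\sum_{i\in S}\tilde e_i=z^\top e,\qquad s^2=\frac{\|e\|^2}{|S|-q}.$$
The LOO variance estimator is the Horvitz–Thompson variance estimator applied to $\tilde e$:
$$\widehat V_{loo}=\frac{1-\pi}{n^2}\|\tilde e\|^2\ \ \text{(Bernoulli)},\qquad \widehat V_{loo}=\frac{1-\pi}{n(n-1)}\Big(\|\tilde e\|^2-\frac{F^2}n\Big)\ \ \text{(SRSWOR)}. \tag{1}$$

Taking $S=U$ gives the census quantities $u_U$, $z_U$, $F_U$ and $s_U^2$. We write $r$ for the census residual vector. If $r=0$, the GREG estimator is exact and $\widehat V_{loo}=0$, so we always assume $r\ne0$. The residual kurtosis is $\gamma=N\sum_ir_i^4/\|r\|^4\ge1$.

## 3. Main results

### 3.1 Regularity conditions and conservation of the leave-one-out total

**(A1)** As $N\to\infty$, we have $\pi\to\pi_\star\in[0,1)$ and $\kappa\to\kappa_\star\in[0,1)$, and $N$ is bounded by a fixed power of $n$.

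For a set $S$ of size $k$, let $J=I-\mathbf 1\mathbf 1^\top/k$, and put
$$Q_{ij}=H_{ij}^2\,1_{i\ne j},\qquad \chi_i=\sum_{j\ne i}H_{ij}^3 .$$
Given $\epsilon\in(0,1/10)$, let $L=n^\epsilon$ and $\eta_k=L\sqrt n/k$. We call $S$ *regular* if $A_S$ is invertible and
$$\max_{i,j}\Big|H_{ij}-\frac qk1_{i=j}\Big|\le\eta_k,\quad \|z\|_\infty\le\eta_k,\quad \|QJ\|\le\eta_k,\quad \|J\chi\|_\infty\le\eta_k^2,\quad \|w\|_\infty\le \frac{LN}k .$$

**(A2)** For all $\epsilon\in(0,1/10)$ and $D>0$, the following holds for large $N$. For every $k\in[n-n^{2/3},N]$, the proportion of sets of size $k$ that are not regular is at most $N^{-D}$.

This is a deterministic condition on the covariates. For $k=N$ it says that $U$ is regular. It holds for almost every realization of the following model.

**(C1)** The covariate values $X_{ia}$, $i\le N$, $a\le p$, are independent, with mean $0$ and variance $1$. Their law may depend on $a$ and $N$, but not on $i$. Their moments of each order are uniformly bounded.

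All our statistics are invariant under invertible affine maps of the covariates. Hence (C1) covers Gaussian covariates with any nonsingular covariance. It also allows skewed and binary covariates.

**Lemma 1.** *Assume (A1) and (C1). Then (A2) holds almost surely.*

*Proof.* See Appendix C.1.

Let $\mathbb E_k$ denote the average over all sets of size $k$, with every statistic set to zero on sets that are not regular. Constants never depend on $N$, $k$ or $y$.

**Lemma 2.** *Assume (A1) and (A2). For large $N$, all $y$ and all $k\in[n-n^{2/3},N]$:*

*(a)* $\mathbb E_k(F-F_U)^2\le CL^4s_U^2$.

*(b)* $\mathbb E_k\sum_ie_i^4\le Ck\gamma s_U^4$.

*(c)* $|\mathbb E_ks^2-s_U^2|\le CLn^{-1/2}s_U^2$ *and* $\mathbb E_k|s^2-s_U^2|\le CL(\gamma/n)^{1/2}s_U^2$.

*Proof.* See Appendix C.2.

Part (a) is the key step. The census total $F_U$ can be of order $\sqrt n\,s_U$. The sample total reproduces it, without any sampling weight, up to an error of order $n^{2\epsilon}s_U$.

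### 3.2 The mean squared error for every survey variable

Define
$$b=-\frac{1-\pi}n\,F_U,\qquad v=\frac{1-\pi}{n}\,\frac{s_U^2}{1-\kappa}.$$
Let $d_W$ denote the Wasserstein distance to $\mathcal N(0,1)$ under the design.

**Result 1.** *Assume (A1) and (A2). For every $\epsilon>0$, the following hold uniformly in $y$.*

*(i)* $\mathbb E_p\widehat\mu_{greg}-\mu=b+O(n^{-1/2+\epsilon})\sqrt v$.

*(ii) Both $\mathbb V_p(\widehat\mu_{greg})$ and $\mathbb E_p\widehat V_{loo}$ equal $v\{1+O(n^{-1/2+\epsilon})\}$.*

*(iii)* $d_W\big\{(\widehat\mu_{greg}-\mu-b)/\sqrt v\big\}+\mathbb E_p|\widehat V_{loo}/v-1|=O(n^{-1/2+\epsilon}\sqrt\gamma)$.

*Proof.* See Appendix B.1.

Let $\rho(y)$ be the cosine of the angle between $r$ and $z_U$, with $\rho=0$ if $z_U=0$. Since $F_U=z_U^\top r$,
$$\frac{b^2}v=B_N\,\rho(y)^2,\qquad B_N:=(1-\pi)(1-\kappa)\frac{N-q}n\|z_U\|^2 .$$
Regularity of $U$ gives $B_N\le L^2$ for every $\epsilon$. Parts (i) and (ii) therefore yield, uniformly in $y$,
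$$\frac{\mathbb E_p(\widehat\mu_{greg}-\mu)^2}{\mathbb E_p\widehat V_{loo}}=1+B_N\,\rho(y)^2+O(n^{-1/2+\epsilon}). \tag{2}$$

Thus the mean squared error, as a quadratic form in $r$, has $N-q-1$ asymptotically equal eigenvalues. The remaining one is $1+B_N$ times larger. The trace of the form is exactly $(\mathbb E_p\overline G_N-\pi)/n$, and the large eigenvalue contributes a vanishing fraction of it. This is why $\overline G_N$ does not reveal it. Note that $B_N$ can be computed from the sampling frame before any unit is surveyed.

### 3.3 The least favorable variable

Under (C1), put
$$\nu_a=\mathbb EX_{1a}^4-(\mathbb EX_{1a}^3)^2-1,\qquad \bar\nu=\frac1p\sum_{a=1}^p\nu_a .$$
By Pearson's inequality $\nu_a\ge0$, with equality exactly for two-point laws.

**Result 2.** *Assume (A1) and (C1). Almost surely, for every $\epsilon>0$,*
$$B_N=(1-\pi)\,\kappa(1-\kappa)\Big(\bar\nu+\frac{2\pi\kappa}{1-\pi\kappa}\Big)+O(n^{-1/2+\epsilon}). \tag{3}$$

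*Proof.* See Appendix B.2.

From now on, suppose that $\bar\nu\to\nu_\star$, and let $B_\star$ be the limit of (3). Fix $\zeta>0$ and $\tau\in(0,1)$, and define
$$\mathcal I=\big[\widehat\mu_{greg}\pm\zeta\widehat V_{loo}^{1/2}\big],\qquad \psi(B)=\Phi(\zeta-\sqrt B)-\Phi(-\zeta-\sqrt B).$$
Here $\Phi$ is the standard normal distribution function, so $\psi(0)$ is the nominal level. Let $\mathcal Y_N=\{y:\gamma\le n^{1-\tau}\}$. Some restriction of this kind is needed for coverage even without covariates.

**Corollary 1.** *Assume (A1) and (C1). Almost surely, the following hold.*

*(i) Over all survey variables,*
$$\inf_y\frac{\mathbb E_p(\widehat\mu_{greg}-\mu)^2}{\mathbb E_p\widehat V_{loo}}\to1,\qquad \sup_y\frac{\mathbb E_p(\widehat\mu_{greg}-\mu)^2}{\mathbb E_p\widehat V_{loo}}\to1+B_\star .$$

*(ii) Uniformly over $\mathcal Y_N$, we have $\mathbb P_p(\mu\in\mathcal I)=\psi\{B_\star\rho(y)^2\}+o(1)$.*

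*(iii) If $B_\star>0$, then $\inf_{y\in\mathcal Y_N}\mathbb P_p(\mu\in\mathcal I)\to\psi(B_\star)$. This infimum and the supremum in (i) are asymptotically attained by $y=u_U$.*

*Proof.* See Appendix B.3.

There is only one bad direction, and it is known in advance, so it can be added to the covariates. Let $\mathcal I^+$ be the interval computed with $u_U$ as an additional covariate. Let $r^+$ be the census residual of $y$ on the enlarged set of covariates.

**Corollary 2.** *Assume (A1), (C1) and $B_\star>0$. Almost surely, $\mathbb P_p(\mu\in\mathcal I^+)\to\psi(0)$, uniformly over all $y$ with $r^+\in\mathcal Y_N$.*

*Proof.* See Appendix B.4.

**Remark 1.** *The design bias is a linear form $\ell^\top y$ that vanishes on the span of the covariates. Result 1(i) gives $\|\ell+(1-\pi)z_U/n\|=o\{(nN)^{-1/2}\}$. Under (C1) and a linear model with uncorrelated errors of variance $\sigma^2$, the model expectation of the squared design bias is therefore*
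$$\sigma^2\|\ell\|^2=\frac{\sigma^2}{nN}\Big\{\frac{(1-\pi_\star)B_\star}{(1-\kappa_\star)(1-\pi_\star\kappa_\star)}+o(1)\Big\}.$$
*This is $o(N^{-1})$, as assumed in Remark 1 of Bouhadra and Dagdoug (2026).*

**Remark 2.** *Expanding $u_U$ to first order shows that $b$ is $(1-q/N)^{-2}$ times the bias term of Lei and Ding (2021), up to the error in Result 1(i). Adding $(1-\pi)F/n$ to $\widehat\mu_{greg}$ gives the known leave-one-out point estimator (Wu and Gagnon-Bartsch, 2018; Chiang et al., 2023). Lemma 2(a) shows that this correction is essentially nonrandom here.*

## 4. A numerical illustration

Formula (3) gives
$$B_\star=\kappa_\star(1-\kappa_\star)\,\frac{1-\pi_\star}{1-\pi_\star\kappa_\star}\,\big\{\nu_\star(1-\pi_\star\kappa_\star)+2\pi_\star\kappa_\star\big\}\le\frac{\max(\nu_\star,2)}4 .$$
For $\nu_\star\ge2$, equality holds at $\pi_\star=0$ and $\kappa_\star=1/2$. The table evaluates the limits of Corollary 1 at that point. It is not a simulation.

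| Covariates | $\nu_\star$ | Worst ratio $1+B_\star$ | Worst coverage at nominal 95% |
|---|---|---|---|
| Binary | 0 | 1 | 95.0% |
| Uniform | 4/5 | 6/5 | 92.7% |
| Gaussian | 2 | 3/2 | 89.1% |
| Exponential | 4 | 2 | 83.0% |

The worst case is not monotone in the dimension: $B_\star$ vanishes as $\kappa_\star\to1$, because the variance then dominates. Also, the variance formula is the same in all four rows, while the worst case differs. Agreement across covariate laws under a linear model therefore says little about robustness to that model.

## 5. Final remarks

Under our conditions, the LOO estimator is asymptotically design-unbiased for the variance of the GREG estimator, for every survey variable. What it misses is a bias in one direction, of the same order as the standard error.

The results assume equal inclusion probabilities. Condition (A2) is much stronger than uniform convergence of the leverages. We have not verified it for basis expansions or for populations made of groups with different covariances, and we do not claim that (2) holds there. Finally, Corollary 2 requires the covariates of every population unit, not only their totals.

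## Appendix A. Additional notation

**Linear algebra.** Products and powers of vectors are taken entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The matrix $Q$ is symmetric and nonnegative, with row sums $h_i(1-h_i)$, so $\|Q\|\le1$.

**Normalization.** Replacing $y$ by $r$ changes neither the estimation error nor the residuals. By homogeneity we take $y=r$ and $\|r\|^2=N$. Then
$$s_U^2\asymp1,\qquad \mathbb E_k\|e\|^2\le k,\qquad |F_U|\le\|z_U\|\,\|r\|\le L\sqrt n . \tag{4}$$

**Irregular sets.** On regular sets, and on nondegenerate samples, all our statistics are bounded by a fixed power of $N$. Each identity below relates a set to those obtained by adding or deleting at most two units. For a uniformly chosen set, (A2) and a union bound show that all these sets are regular with probability $1-O(N^{-D})$, for every $D$. Using the identities under $\mathbb E_k$ therefore costs $O(N^{-D})$, uniformly in $y$. We omit these errors.

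Regular sets are nondegenerate for large $N$. By Bernstein's inequality, $\mathbb E_p$ is then, up to the same error, a mixture of the $\mathbb E_k$ with $|k-n|\le L\sqrt n$.

**Probability over the covariates.** Under (C1), we write $\xi\prec\vartheta$, or $\xi=O_\prec(\vartheta)$, if $\mathbb P(|\xi|>n^\epsilon\vartheta)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$, uniformly in all indices. An event holds *with high probability* if its complement has probability $O(N^{-D})$ for all $D$.

The relation $\prec$ survives maxima over polynomially many indices. It also passes to conditional expectations when $\vartheta\ge N^{-C}$ is deterministic and $\mathbb E\xi^2\le N^C$, as will always be the case.

Let $X$ be a covariate column, and let $f$ and $G$ be a vector and a matrix independent of it. Rosenthal's inequality and Lemma B.26 of Bai and Silverstein (2010) give, conditionally on $f$ and $G$ and for every $d\ge2$,
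$$\mathbb E|f^\top X|^d\le C_d\|f\|^d,\qquad \mathbb E|X^\top GX-\operatorname{tr}G|^d\le C_d\|G\|_F^d . \tag{5}$$

## Appendix B. Proofs of the main results

### B.1 Proof of Result 1

Put $\eta=L/\sqrt n$, $\theta=(1-\pi)/\pi\asymp N/n$, and
$$\lambda^2=N^2v=\theta(1+\theta)\frac{ns_U^2}{1-\kappa}\asymp\theta^2n .$$
Fix $k$ with $|k-n|\le L\sqrt n$. On regular sets of size $k$, $k+1$ or $k+2$, we have $u_i=(1-\kappa)^{-1}+O(\eta)$. Hence
$$\|\tilde e\|^2=\{1+O(\eta)\}\frac{ns^2}{1-\kappa},\qquad \frac{F^2}n\le C\eta^2\|e\|^2 . \tag{6}$$
By (1), $\widehat V_{loo}/v=\{1+O(\eta)\}s^2/s_U^2$ under both designs. The statements about $\widehat V_{loo}$ now follow from Lemma 2(c).

Let $\widehat\beta_S$ be the least squares coefficient on $S$. The sample residuals sum to zero, so
$$T(S):=N(\widehat\mu_{greg}-\mu)=-\sum_{j\notin S}(y_j-x_j^\top\widehat\beta_S).$$
Counting pairs $(j,S)$ in two ways gives, for any function $\phi$,
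$$\mathbb E_k\sum_{j\notin S}\phi(j,S)=\theta_k\,\mathbb E_{k+1}\sum_{j\in S}\phi(j,S\setminus j),\qquad \theta_k=\frac{N-k}{k+1}=\theta\{1+O(\eta)\}. \tag{7}$$

**Proof of (i).** By (7), (4) and Lemma 2(a),
$$\mathbb E_kT=-\theta_k\mathbb E_{k+1}F=-\theta F_U+O(\theta L^2).$$
Here $-\theta F_U=Nb$ and $\theta\asymp\lambda/\sqrt n$. Averaging over $k$ proves (i), since $\epsilon$ is arbitrary.

**Proof of (ii).** For distinct $i,j\in S$, let $e_{ij}=y_i-x_i^\top\widehat\beta_{S\setminus\{i,j\}}$. Expand $T^2$. Apply (7) once to the diagonal terms and twice to the others:
$$\mathbb E_kT^2=\theta_k\mathbb E_{k+1}\|\tilde e\|^2+\theta_k\theta_{k+1}\mathbb E_{k+2}\sum_{i\ne j}e_{ij}e_{ji}.$$
By Lemma 3(c), the last sum is $F^2+\|\tilde e\|^2+O(\eta\|e\|^2)$. By Lemma 2(a) and (4), $\mathbb E_{k+2}F^2=F_U^2+O(L^3\sqrt n)$. With (6) and Lemma 2(c), this gives
$$\mathbb E_kT^2=\lambda^2+\theta^2F_U^2+O(\theta^2L^3\sqrt n).$$
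Average over $k$ and subtract $(\mathbb E_pT)^2=\theta^2F_U^2+O(\theta^2L^3\sqrt n)$. We obtain $\mathbb V_p(T)=\lambda^2\{1+O(L^3/\sqrt n)\}$.

**Proof of (iii).** Let $Z=(T+\theta F_U)/\lambda$. By Stein's method (Chen et al., 2011, Lemma 2.4), $d_W(Z)$ is at most the supremum of $|\mathbb E_p\{Zf(Z)-f'(Z)\}|$ over functions with $|f|,|f'|,|f''|\le2$. Fix such an $f$.

Write $Z_j=Z(S\setminus j)$. Since $\widehat\beta_{S\setminus j}=\widehat\beta_S-A_S^{-1}x_j\tilde e_j$, we have
$$Z_j=Z-w_j\tilde e_j/\lambda,\qquad |Z_j-Z|\le C\eta|e_j| . \tag{8}$$
In particular, the means of $f(Z)$ and $f'(Z)$ change by $O(\eta)$ when the set size changes by one.

By (7), $\mathbb E_k\{Tf(Z)\}=-\theta_k\mathbb E_{k+1}\sum_j\tilde e_jf(Z_j)$. Lemma 2(b) and the Cauchy–Schwarz inequality give $\mathbb E_{k+1}\sum_j|e_j|^3\le Cn\sqrt\gamma$. A Taylor expansion then yields
$$\frac{\mathbb E_k\{Tf(Z)\}}\lambda=-\frac{\theta_k}\lambda\mathbb E_{k+1}\{Ff(Z)\}+\frac{\theta_k}{\lambda^2}\mathbb E_{k+1}\Big\{f'(Z)\sum_iw_i\tilde e_i^2\Big\}+O\big(L^2\sqrt{\gamma/n}\big). \tag{9}$$

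*First term.* By Lemma 2(a) and (4), it equals $-(\theta F_U/\lambda)\mathbb E_kf(Z)+O(L^2/\sqrt n)$.

*Second term.* Since $H\mathbf 1=\mathbf 1$, we have $w_i-1=\sum_{j\notin S}x_j^\top A_S^{-1}x_i$. Also $x_j^\top A_{S\setminus j}^{-1}x_i=u_jH_{ij}$ for distinct $i,j\in S$. A second use of (7) gives
$$\mathbb E_{k+1}\Big\{f'(Z)\sum_i(w_i-1)\tilde e_i^2\Big\}=\theta_{k+1}\mathbb E_{k+2}\sum_jf'(Z_j)G_j,\qquad G_j=u_j\sum_{i\ne j}H_{ij}e_{ij}^2 .$$
Let $G_j^0=u_j\sum_{i\ne j}H_{ij}\tilde e_i^2$. By (14) in Appendix D,
$$G_j-G_j^0=2u_j\tilde e_j\{Q(u\tilde e)\}_j+O(\eta)\sum_iQ_{ij}(e_i^2+e_j^2).$$
Lemma 3(a) therefore gives $\sum_j|G_j-G_j^0|\le C\eta\|e\|^2$. Moreover $\|G^0\|\le C\|e^2\|$, and $\sum_jG_j^0=\sum_i(1-z_i)\tilde e_i^2$ by (15). Using (8),
$$\sum_jf'(Z_j)G_j=f'(Z)\|\tilde e\|^2+O\big(\eta\|e\|^2+\eta\|e\|\,\|e^2\|\big).$$
The error has mean $O(\eta n\sqrt\gamma)$. The second term of (9) is thus
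$$\frac{\theta_k}{\lambda^2}\mathbb E_{k+1}\{f'(Z)\|\tilde e\|^2\}+\frac{\theta_k\theta_{k+1}}{\lambda^2}\mathbb E_{k+2}\{f'(Z)\|\tilde e\|^2\}+O(\eta\sqrt\gamma).$$
By (6) and Lemma 2(c), this equals $\mathbb E_kf'(Z)+O(\eta\sqrt\gamma)$.

*Conclusion.* We have shown that $|\mathbb E_k\{Zf(Z)-f'(Z)\}|\le CL^2\sqrt{\gamma/n}$. Averaging over $k$ completes the proof. ∎

### B.2 Proof of Result 2

We add the covariates one at a time, working on $U$. Let $M_a$ and $h^a$ be the residual projection and the leverage vector for the intercept and the first $a$ covariates. Put $\Lambda_a=\|M_ah^a\|^2$ and $t_a=1-a/N$. Then $\Lambda_0=0$.

Fix $a\le p$ and condition on the first $a-1$ columns. Write
$$M=M_{a-1},\qquad h=h^{a-1},\qquad \varphi=Mh,\qquad \Lambda=\Lambda_{a-1},\qquad t=t_a .$$
The estimates of Appendix C.1 hold for any number of covariates up to $p$. They show that $M$ has rank $Nt$ with high probability, that $M_{ij}=t1_{i=j}+O_\prec(N^{-1/2})$, and that $\Lambda\prec n/N$.

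Let $X$ be the next column, with third and fourth moments $m_3$ and $m_4$. Put $V=MX$ and $\hat V=V/\|V\|$. Then $M_a=M-\hat V\hat V^\top$ and $h^a=h+\hat V^2$, so
$$\Lambda_a-\Lambda=2\varphi^\top\hat V^2+(\hat V^2)^\top M\hat V^2-\Big(\varphi^\top\hat V+\sum_i\hat V_i^3\Big)^2 . \tag{10}$$

We have $\mathbb E(\varphi^\top V^2)=\varphi^\top(\mathbf 1-h)=-\Lambda$. By (5), $\varphi^\top V^2$, $\varphi^\top V$ and $V_i$ are all $O_\prec(1)$, and $\|V\|^2=Nt\{1+O_\prec(N^{-1/2})\}$. Each of the three terms in (10) is therefore $O_\prec(N^{-1})$. Replacing $\hat V$ by $V/\sqrt{Nt}$ changes them by $O_\prec(N^{-3/2})$. We compute their conditional means after this replacement.

**First term.** Its mean is $-2\Lambda/(Nt)$.

**Second term.** We have
$$\mathbb EV_i^2V_j^2=M_{ii}M_{jj}+2M_{ij}^2+(m_4-3)\sum_lM_{il}^2M_{jl}^2 .$$
Multiply by $M_{ij}$ and sum over $i$ and $j$.

- The first part gives $\Lambda$.
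- Since $\sum_jM_{ij}^3=t^3+O_\prec(N^{-1/2})$, the second gives $2Nt^3+O_\prec(\sqrt N)$.
- The vector $(M_{il}^2)_i$ is within distance $O_\prec(N^{-1/2})$ of $t^2$ times the $l$-th basis vector. So the third gives $(m_4-3)Nt^5+O_\prec(\sqrt N)$.

Dividing by $(Nt)^2$, the mean is $\{2t+(m_4-3)t^3\}/N+O_\prec(N^{-3/2})$.

**Third term.** Let $\Gamma=\sum_iV_i^3$. Then $\mathbb E\Gamma=m_3\sum_{i,l}M_{il}^3=m_3Nt^3+O_\prec(\sqrt N)$. Setting $X_l$ to zero decreases $\Gamma$ by
$$3X_l(MV^2)_l-3X_l^2\sum_iM_{il}^2V_i+X_l^3\sum_iM_{il}^3 .$$
The squares of these quantities sum to $O_\prec(N)$. By the Efron–Stein inequality, $\operatorname{Var}\Gamma\prec N$. Since $\varphi^\top V$ has mean zero and variance $\Lambda$, the square in (10) has mean
$$\frac\Lambda{Nt}+\frac{m_3^2t^3}N+O_\prec(N^{-3/2}).$$

**Conclusion.** Since $m_4-3-m_3^2=\nu_a-2$, the conditional mean of $\Lambda_a$ is
$$\Big(1-\frac3{Nt_a}\Big)\Lambda_{a-1}+\frac{2t_a+(\nu_a-2)t_a^3}N+O_\prec(N^{-3/2}).$$
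Put $Y_a=\Lambda_a/t_{a+1}^3$. As $t_{a+1}^3/t_a^3=1-3/(Nt_a)+O(N^{-2})$, we get
$$Y_a-Y_{a-1}=\frac{2t_a^{-2}+\nu_a-2}N+d_a+O_\prec(N^{-3/2}),$$
where the $d_a$ are polynomially bounded martingale differences with $d_a\prec N^{-1}$. By Lemma 4(a), $\sum_ad_a\prec\sqrt p/N$. Summing, with $\alpha=p/N=\pi\kappa$,
$$Y_p=\alpha\Big(\bar\nu+\frac{2\alpha}{1-\alpha}\Big)+O_\prec(\sqrt p/N).$$

By (13) below, $\|z_U-t_{p+1}^{-2}M_ph^p\|\prec nN^{-3/2}$. Since $\Lambda_p\prec n/N$,
$$\frac{N-q}n\|z_U\|^2=\frac NnY_p+O_\prec(n^{-1/2})=\kappa\Big(\bar\nu+\frac{2\alpha}{1-\alpha}\Big)+O_\prec(n^{-1/2}).$$
The Borel–Cantelli lemma gives (3). ∎

### B.3 Proof of Corollary 1

By Lemma 1, Result 1 applies almost surely. Part (i) follows from (2) and (3). Indeed, $\rho=0$ when $r\perp z_U$, and $\rho(u_U)=1$ when $z_U\ne0$. Part (ii) follows from Result 1(iii) with $\epsilon<\tau/2$.

If $B_\star>0$, then $\|z_U\|^2\ge cn/N$ for some $c>0$. The variable $u_U$ has residual $z_U$, so its residual kurtosis satisfies
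$$\gamma\le N\|z_U\|_\infty^2/\|z_U\|^2\le CL^2 . \tag{11}$$
Hence $u_U\in\mathcal Y_N$ for large $N$. Since $\psi$ is decreasing, (iii) follows. ∎

### B.4 Proof of Corollary 2

We may take $y=r^+$ with $\|y\|^2=N$, and replace the new covariate by $y_*=\sqrt Nz_U/\|z_U\|$. Both vectors are orthogonal to the original covariates, and $y\perp y_*$. In particular, $b=0$ for $y$.

Let $e,T$ and $e_*,T_*$ be the residuals and errors of $y$ and $y_*$ in the original fit. By the Frisch–Waugh formulas, the enlarged fit satisfies
$$T^+=T-\hat cT_*,\qquad e^+=e-\hat ce_*,\qquad h_i^+=h_i+\frac{e_{*i}^2}{\|e_*\|^2},\qquad \hat c=\frac{e_*^\top e}{\|e_*\|^2}.$$

By (11), the variables $y$, $y_*$ and $y\pm y_*$ have residual kurtosis $O(n^{1-\tau})$. Apply Lemma 2(c) to each, with $\epsilon$ small. This gives $\|e_*\|^2=n(1-\kappa)s_U^2\{1+o_{\mathbb P}(1)\}$ and, by polarization, $e_*^\top e=o_{\mathbb P}(n)$. Hence $\hat c=o_{\mathbb P}(1)$.

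Since $B_N$ is bounded, Result 1 gives $T_*=O_{\mathbb P}(\lambda)$. Thus $T^+/\lambda=T/\lambda+o_{\mathbb P}(1)$, which is asymptotically standard normal.

By Lemma 2(b), $\max_ie_{*i}^2=o_{\mathbb P}(n)$, so $\max_i|h_i^+-\kappa|=o_{\mathbb P}(1)$. Also $\|e^+\|^2=\|e\|^2+o_{\mathbb P}(n)$ and $\sum_ie_i^+=0$. Formula (1) then shows that the enlarged variance estimator is $v\{1+o_{\mathbb P}(1)\}$. All these bounds are uniform in $y$. ∎

## Appendix C. Proof of lemmas

### C.1 Proof of Lemma 1

Fix a set $S$ of size $k\in[n-n^{2/3},N]$, and put $\eta_0=\sqrt n/k\le Ck^{-1/2}$. We bound the effect of each covariate column and apply Lemma 4(b). The means are then determined by exchangeability of the units.

Define $H$ as the projection onto the column span, whatever its rank. A prime marks a quantity computed without one given column $X$. Put $V=M'X_S$ and $\hat V=V/\|V\|$, so that $H=H'+\hat V\hat V^\top$.

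Since $\operatorname{tr}M'\ge k-p$, (5) gives $\|V\|^2\ge ck$ with high probability, for some $c>0$. This holds for every column, so $A_S$ is invertible with high probability. Moreover, for $f$ independent of $X$,
$$f^\top\hat V\prec\|f\|/\sqrt k,\qquad \|\hat V\|_\infty\prec k^{-1/2}. \tag{12}$$

**The entries of $H$.** We have $H_{ij}-H'_{ij}\prec1/k$, so $H_{ij}-\mathbb EH_{ij}\prec\eta_0$. By exchangeability, $\mathbb EH_{ii}=q/k+O(N^{-D})$. Since $H\mathbf 1=\mathbf 1$, we also have $0\le\mathbb EH_{ij}\le1/(k-1)$ for $i\ne j$. Thus $H_{ij}-(q/k)1_{i=j}\prec\eta_0$, and the same holds for $H'$.

**The matrix $Q$.** The difference $Q-Q'$ is the off-diagonal part of
$$2\operatorname{diag}(\hat V)H'\operatorname{diag}(\hat V)+\hat V^2(\hat V^2)^\top .$$
Its norm is at most $3\|\hat V\|_\infty^2\prec1/k$. Hence $\|Q-\mathbb EQ\|\prec\eta_0$. By exchangeability, $\mathbb EQ=c_k(\mathbf 1\mathbf 1^\top-I)$ with $0\le c_k\le1/(k-1)$. Therefore $\|QJ\|\prec\eta_0$.

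**The vector $\chi$.** We have
$$\chi_i-\chi_i'=3\hat V_i\sum_{j\ne i}(H'_{ij})^2\hat V_j+3\hat V_i^2\sum_{j\ne i}H'_{ij}\hat V_j^2+\hat V_i^3\sum_{j\ne i}\hat V_j^3\prec\frac{\eta_0}k .$$
For the first sum we used (12) and $\sum_{j\ne i}(H'_{ij})^4\prec\eta_0^2$. For the others we used $\sum_j\hat V_j^2=1$. Hence $\chi_i-\mathbb E\chi_i\prec\eta_0^2$. The mean does not depend on $i$, so $\|J\chi\|_\infty\prec\eta_0^2$.

**The vector $z$.** We have
$$Mh-M'h'=M'\hat V^2-\hat V\Big(\hat V^\top h'+\sum_j\hat V_j^3\Big).$$
Since $\hat V\perp\mathbf 1$ and $\|h'-(q/k)\mathbf 1\|\prec1$, the entries of the last term are $O_\prec(1/k)$.

Next, $(M'V^2)_i$ is a quadratic form in $X_S$ with matrix $M'\operatorname{diag}(M'_{i\cdot})M'$. Its Frobenius norm is at most $1$, and its trace is $-(M'h')_i\prec1$. By (5), $(M'\hat V^2)_i\prec1/k$.

The entries of $Mh$ are exchangeable and sum to zero, so they have mean zero. Thus $\|Mh\|_\infty\prec\eta_0$. Expanding $u_i$ around $h_i=q/k$ gives
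$$\|z-(1-q/k)^{-2}Mh\|\prec\sqrt k\,\eta_0^2\le C\eta_0 , \tag{13}$$
and so $\|z\|_\infty\prec\eta_0$.

**The weights.** Extend $w$ by zero to $U$. It is the minimum-norm vector supported on $S$ that satisfies the calibration equations, and $\|\mathbf 1-w\|^2=\|w\|^2-N$. Adding a column gives
$$w=w'+\frac{(\mathbf 1-w')^\top X}{\|V\|^2}\,V,\qquad \|\mathbf 1-w\|^2=\|\mathbf 1-w'\|^2\Big(1+\frac{\Xi^2}{\|V\|^2}\Big).$$
Here $\Xi=(\mathbf 1-w')^\top X/\|\mathbf 1-w'\|$, taken to be zero when undefined.

Start from the intercept alone, for which $\|\mathbf 1-w\|^2\le N^2/k$, and add the columns in turn. With high probability, every step has $\|V\|^2\ge ck$, and then
$$\|\mathbf 1-w\|^2\le\frac{N^2}k\prod_{a\le p}\Big(1+\frac{\Xi_a^2}{ck}\Big).$$
By (5) and successive conditioning, the $d$-th moment of the product is at most $(1+C_d/k)^p=O(1)$. Hence $\|\mathbf 1-w\|\prec N/\sqrt k$, and the same holds with any one column omitted.

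It follows that $w_i-w_i'\prec Nk^{-3/2}$. Set $w_i$ and $w'_i$ to zero when they are undefined or exceed $N^2$ in absolute value. With high probability this changes nothing. Lemma 4(b) gives $w_i-\mathbb Ew_i\prec N/k$. The mean does not depend on $i\in S$, and the weights average to $N/k$ with high probability. Hence $\|w\|_\infty\prec N/k$.

**Conclusion.** For each $\epsilon$ and $k$, the expected proportion of irregular sets is $O(N^{-D})$ for all $D$. Markov's inequality, a union bound over $k$ and the Borel–Cantelli lemma give (A2). ∎

### C.2 Proof of Lemma 2

Let $U=S_N\supset S_{N-1}\supset\cdots$ be obtained by deleting one uniformly chosen unit at each step. Then $S_k$ is uniform among sets of size $k$. All sums over $k$ below run over $k\ge n-n^{2/3}$. We use the normalization (4).

**Proof of (a).** Condition on $S_k$. By Lemma 3(b), the increment $F(S_{k-1})-F(S_k)$ has mean $O(\eta_k^2\|e\|/\sqrt k)$ and second moment $O(\eta_k^2\|e\|^2/k)$.

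In the Doob decomposition, the drift therefore has $L^2$ norm at most $C\sum_k\eta_k^2\le CL^2$. The martingale part has variance at most $C\sum_k\eta_k^2\le CL^2$. This proves (a).

**Proof of (b).** Let $K=\sum_ie_i^4$. By Lemma 3(d),
$$\frac{\mathbb E_{k-1}K}{k-1}\le\Big(1+\frac{Cq}{k^2}+\frac{C\eta_k}{k^{3/4}}\Big)\frac{\mathbb E_kK}k .$$
The product of these factors is bounded, and $K(U)/N=\gamma$.

**Proof of (c).** Deleting unit $j$ lowers $\|e\|^2$ by $u_je_j^2$. Therefore
$$s^2(S\setminus j)-s^2(S)=\frac{s^2-u_je_j^2}{k-q-1}.$$
Since $u_j=k/(k-q)+O(\eta_k)$, this increment has conditional mean $O(\eta_k\|e\|^2/k^2)$. Its conditional second moment is $O(K/k^3)$.

The total drift has $L^1$ norm at most $C\sum_k\eta_k/k\le CL/\sqrt n$. By (b), the martingale part has variance at most $C\gamma/n$. Both claims follow. ∎

## Appendix D. Auxiliary lemmas

Let $S$ be regular, of size $k\ge n-n^{2/3}$. Let $\bar u$ be the average of the $u_i$, and put $\delta=u-\bar u\mathbf 1$. For large $N$, we have $1\le u_i\le C$ and $\|\delta\|_\infty\le C\eta_k$. Put $\omega_{ij}=u_iu_jQ_{ij}=O(\eta_k^2)$.

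By the Sherman–Morrison formula, deleting unit $j$ turns $e_i$ into $e_i+H_{ij}\tilde e_j$, and $1-h_i$ into $(1-\omega_{ij})/u_i$. The LOO residual of $i$ in $S\setminus j$ is thus
$$e_{ij}=\frac{\tilde e_i+u_iH_{ij}\tilde e_j}{1-\omega_{ij}}. \tag{14}$$
The definition of $z$ gives
$$\sum_{j\ne i}H_{ij}u_j=1-z_i . \tag{15}$$

**Lemma 3.** *Assume (A1), and let $S$ be as above. Put $\Delta_j=F(S\setminus j)-F(S)$ and $K=\sum_ie_i^4$. For large $N$ and all $y$:*

*(a)* $\|Q(u\tilde e)\|\le C\eta_k\|e\|$.

*(b)* $\|\Delta\|\le C\eta_k\|e\|$ *and* $|\sum_j\Delta_j|\le C\sqrt k\,\eta_k^2\|e\|$.

*(c)* $\sum_{i\ne j}e_{ij}e_{ji}=F^2+\|\tilde e\|^2+O(\eta_k\|e\|^2)$.

*(d)* $\sum_jK(S\setminus j)\le\{k-1+C(q/k+\eta_kk^{1/4})\}K(S)$.

*Proof.* Write $\eta=\eta_k$.

(a) The vector $u\tilde e=u^2e$ is within $C\eta\|e\|$ of $\bar u^2e$. Now use $e=Je$, $\|QJ\|\le\eta$ and $\|Q\|\le1$.

(b) Write (14) as $e_{ij}=\tilde e_i+u_iH_{ij}\tilde e_j+\omega_{ij}e_{ij}$, and sum over $i\ne j$. By (15),
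$$\Delta_j=-z_j\tilde e_j+\sum_{i\ne j}\omega_{ij}e_{ij}. \tag{16}$$
The last sum is $u_j\{Q(u\tilde e)\}_j+O(\eta)\sum_iQ_{ij}(|e_i|+|e_j|)$. The first bound follows from (a).

Now sum (16) over $j$ and use (14). This gives $\sum_j\Delta_j=\xi^\top e$, where
$$\xi_i=-u_iz_i+u_i\sum_{j\ne i}\frac{\omega_{ij}(1+u_jH_{ij})}{1-\omega_{ij}} .$$
Since $\sum_{j\ne i}|H_{ij}|^3\le\eta$ and $\sum_{j\ne i}H_{ij}^4\le\eta^2$,
$$\xi_i=-\bar uz_i+u_i^2(Qu)_i+\bar u^4\chi_i+O(\eta^2).$$
We have $u_i^2(Q\mathbf 1)_i=u_i^2h_i(1-h_i)=u_i-1$, and $u-z=Hu$. Hence
$$\xi=\bar u\,(Hu-\mathbf 1)+u^2\,(Q\delta)+\bar u^4\chi+O(\eta^2),$$
with an entrywise error.

The first vector is orthogonal to $e$. This cancellation is the reason why $F$ is conserved. Since $\delta=J\delta$, we have $\|Q\delta\|\le\eta\|\delta\|\le C\sqrt k\,\eta^2$. Finally, $\chi^\top e=(J\chi)^\top e$ and $\|J\chi\|\le\sqrt k\,\eta^2$. This proves the second bound.

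(c) By (14),
$$e_{ij}e_{ji}=(1+3\omega_{ij})\tilde e_i\tilde e_j+u_jH_{ij}\tilde e_i^2+u_iH_{ij}\tilde e_j^2+O(\eta)Q_{ij}(e_i^2+e_j^2).$$
Summing over $i\ne j$ and using (15), we obtain
$$F^2-\|\tilde e\|^2+3(u\tilde e)^\top Q(u\tilde e)+2\sum_i(1-z_i)\tilde e_i^2+O(\eta\|e\|^2).$$
The claim follows from (a) and $\|z\|_\infty\le\eta$.

(d) For $i\ne j$,
$$(e_i+H_{ij}\tilde e_j)^4\le e_i^4+4e_i^3H_{ij}\tilde e_j+CQ_{ij}(e_i^4+e_j^4).$$
Sum over $i\ne j$. The first term gives $(k-1)K$, and the last gives at most $C(q/k+\eta)K$.

Since $He=0$, we have $\sum_{j\ne i}H_{ij}\tilde e_j=\{H(\delta e)\}_i-h_iu_ie_i$. The second part contributes a nonpositive amount. By Hölder's inequality, the first contributes at most
$$4K^{3/4}\|\delta e\|\le C\eta k^{1/4}K .$$
This proves (d). ∎

**Lemma 4.** *Assume (A1), and let $\vartheta\ge N^{-C}$ be deterministic. Suppose that all the square matrices below have order at most $N$ and norm at most $N^C$. Scalars are allowed.*

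*(a) If $d_1,\dots,d_p$ are martingale differences with $\|d_a\|\prec\vartheta$, then $\|\sum_ad_a\|\prec\sqrt p\,\vartheta$.*

*(b) Let $\Psi$ be a function of $p$ independent columns. Suppose that, for each $a$, there is a function $\Psi^{(a)}$ of the other columns with $\|\Psi-\Psi^{(a)}\|\prec\vartheta$. Then $\|\Psi-\mathbb E\Psi\|\prec\sqrt p\,\vartheta$.*

*Proof.* For $m\ge2$, let $|\!|\!|G|\!|\!|=(\mathbb E\|G\|_{S_m}^m)^{1/m}$, where $\|\cdot\|_{S_m}$ is the Schatten norm. Matrix martingale differences satisfy
$$\Big|\!\Big|\!\Big|\sum_ad_a\Big|\!\Big|\!\Big|^2\le(m-1)\sum_a|\!|\!|d_a|\!|\!|^2$$
(Ricard and Xu, 2016; see also Huang et al., 2022, Section 4). The assumptions give $|\!|\!|d_a|\!|\!|\le CN^{1/m}n^\epsilon\vartheta$ for every $\epsilon>0$. Markov's inequality with $m$ large proves (a).

For (b), reveal the columns in order. The $a$-th Doob martingale difference of $\Psi$ equals that of $\Psi-\Psi^{(a)}$, so its norm is $O_\prec(\vartheta)$. Now apply (a). ∎
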